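# How much disagreement does an ensemble need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Theisen, Kim, Yang, Hodgkinson and Mahoney bounded the ensemble improvement rate (EIR) of a competent $K$-class ensemble between two linear functions of its disagreement-error ratio (DER). We determine the exact relationship between these quantities. Their lower bound is suboptimal for every $K\ge3$, and the optimal one is
$$\mathrm{EIR}\ \ge\ \frac{3K-4}{2(K-1)}\,\mathrm{DER}-\frac{2K-3}{K-1}.$$
For many classes, this lowers the DER needed to guarantee an improvement from $3/2$ to $4/3$. We then find, for every $K\ge2$, the closure of the set of all possible triples of average error, disagreement and majority vote error. We also give the best possible bound when the tandem loss is known; it is at most half of the C-tandem bound. Finally, we obtain the optimal linear bounds for competent ensembles of bounded polarization, and for those made of $N$ equally weighted classifiers.

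## 1 Introduction

A vote can outperform its members only if they disagree. Disagreement can be wasted, however: classifiers may differ only over which wrong label to predict. Theisen et al. [1] showed that, under a condition they call *competence*, sufficiently large disagreement relative to the average error rate forces the vote to help. Kim et al. [2] refined this using additional parameters of the ensemble. Under competence alone, their $K$-class bound has the same constant as that of [1]. This leaves the following question.

> **Exactly how much improvement does a given amount of disagreement guarantee?**

**Theoretical results.** Section 3 answers this question at several levels of information.

1. Theorem 1 identifies the possible pairs $(\mathrm{DER},\mathrm{EIR})$, up to closure, as a quadrilateral. ***A competent ensemble strictly improves on its average member whenever $\mathrm{DER}\ge4/3$, and no smaller constant works for all $K$.***
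2. Theorem 2 gives the exact region when the average error rate is also known. This strengthens the bound of [1] even for two classes.
3. Theorem 3 gives the exact worst case when the tandem loss is known as well. ***Competence improves the C-tandem bound by at least a factor of two.***
4. Proposition 1 and Theorem 4 give the optimal constants under bounded polarization and for finite unweighted ensembles.

**Method.** Competence allows each error of the vote to be paired with a correctly classified point that still receives many wrong votes. In addition, the vote errs only when a *single* wrong label catches up with the true one. The proofs in [1, 2] use only the weaker fact that at least half of the votes are wrong at such a point. Together, the two observations reduce the problem to a small convex program whose solutions come from actual ensembles.

The proofs are in Appendix A, and Appendix B displays an extremal ensemble.

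## 2 Background and preliminaries

### 2.1 Setup

Let $(X,Y)\sim\mathcal D$ with $Y\in\{1,\dots,K\}$ and $K\ge2$, and let $\rho$ be a distribution over classifiers. We call the pair $(\rho,\mathcal D)$ an ensemble. Label $j$ receives the vote share $p_j(x)=\mathbb P_{h\sim\rho}(h(x)=j)$. The majority vote $h_{\rm MV}(x)$ is a label of largest share, with ties resolved by any fixed function of the vote vector.

For $h,h'\sim\rho$, independent of each other and of the data, write

- $L=\mathbb P(h(X)\ne Y)$ for the average error rate;
- $D=\mathbb P(h(X)\ne h'(X))$ for the disagreement rate;
- $T=\mathbb P(h(X)\ne Y,\ h'(X)\ne Y)$ for the tandem loss;
- $M=\mathbb P(h_{\rm MV}(X)\ne Y)$ for the majority vote error rate.

Let $W=1-p_Y(X)$ be the share of wrong votes.

**Definition 1 (Improvement rate and disagreement-error ratio [1]).** For $L>0$, set $\mathrm{EIR}=(L-M)/L$ and $\mathrm{DER}=D/L$.

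**Assumption 1 (Competence [1]).** For all $t\in[0,1/2]$,
$$\mathbb P\big(W\in[t,1/2)\big)\ \ge\ \mathbb P\big(W\in[1/2,1-t]\big).$$

We use the constants
$$\kappa=\frac K{K-1},\qquad \theta=\frac1\kappa,\qquad \sigma=2-\kappa=\frac{K-2}{K-1},\qquad a=\frac1{2+\sigma}=\frac{K-1}{3K-4},$$
which satisfy $1/3<a\le1/2\le\theta$. For $w\in[1/2,1]$, define
$$g(w)=\frac{(1-\kappa w)_+^2}{\sigma},\qquad F(w)=\kappa w^2+g(w),\qquad G(w)=F(w)+\kappa(1-w)^2,$$
with $g\equiv0$ when $K=2$. The function $g$ is convex and nonincreasing, and it vanishes on $[\theta,1]$.

### 2.2 Prior work

**Ensembling theory.** For competent ensembles, Theisen et al. [1, Theorems 1 and 2] prove that $0\le \mathrm{EIR}\le\mathrm{DER}$ and
$$\mathrm{EIR}\ge\frac{2(K-1)}K\,\mathrm{DER}-\frac{3K-4}K,\qquad\text{that is,}\qquad M\le\frac{4(K-1)}K\Big(L-\frac D2\Big).\tag{1}$$

Kim et al. [2] introduce the *polarization* $\eta_\rho=\mathbb P(W>1/2)/T$ and prove
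$$M\le\frac{2\eta_\rho(K-1)}K\Big(L-\frac D2\Big).\tag{2}$$
Competence gives $\eta_\rho\le2$, which recovers (1). They also treat votes concentrated on few labels; in particular, for $N$ classifiers one may replace $K$ in (2) by $N+1$. They describe (1) as tight. Theorem 1 shows that for $K\ge3$ the two sides of the bound on $M$ in (1) can approach each other only if both tend to zero.

Without competence, Masegosa et al. [3] prove $M\le4T$. They also state the C-bound of Lacasse et al. [4] in the following multiclass *C-tandem* form, valid for $L<1/2$:
$$M\le \mathcal C:=\frac{T-L^2}{T-L+1/4}.\tag{3}$$
The multiclass C-bound of Laviolette et al. [5] uses moments of the margin. For $K\ge3$ these are not determined by $L$, $D$ and $T$, and we do not claim to dominate that bound.

**Other related studies.** Several of our ingredients are known. The quantity $2L-D$ is the squared loss of the vote vector, by the ambiguity decomposition of Krogh and Vedelsby [6]. Our pairing lemma is the standard quantile coupling, applied to the stochastic dominance observed in [1, Lemma 2]. Liu [7] also pairs error levels $w$ and $1-w$, in order to classify binary voting accuracy as a function of the number of votes.

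## 3 The exact relationship between improvement and disagreement

### 3.1 A disagreement-error ratio of 4/3 always suffices

We first suppose that only the DER is known. Put
$$\tau_K=2-2a=\frac{4K-6}{3K-4}.$$

**Theorem 1.** *Every competent $K$-class ensemble with $L>0$ satisfies*
$$\min\{\mathrm{DER},1\}\ \ge\ \mathrm{EIR}\ \ge\ \max\Big\{0,\ \frac{3K-4}{2(K-1)}\,\mathrm{DER}-\frac{2K-3}{K-1}\Big\}.\tag{4}$$
*Conversely, the pairs $(\mathrm{DER},\mathrm{EIR})$ of such ensembles are dense in the region (4), which is the quadrilateral with vertices $(0,0)$, $(\tau_K,0)$, $(2,1)$ and $(1,1)$.*

The new parts are the sloped lower bound and the converse. In terms of the majority vote error, the lower bound reads
$$M\le\frac{3K-4}{K-1}\Big(L-\frac D2\Big).\tag{5}$$
The new line for the EIR lies above the line in (1) by
$$\frac{(K-2)^2}{2K(K-1)}\,(2-\mathrm{DER}).$$
Since $\mathrm{DER}<2$ always holds, this gain is positive for every ensemble with $K\ge3$. The threshold $\tau_K$ increases to $4/3$, whereas the threshold from (1) increases to $3/2$.

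**Remark 1 (A weaker hypothesis suffices).** Let $e=\mathbb 1(h_{\rm MV}(X)\ne Y)$. The proof of (5) needs only the single inequality
$$\mathbb E[(1-W)^2e]\le\mathbb E[W^2(1-e)].$$
Moreover, if Assumption 1 fails by at most an additive $\delta\ge0$ at every $t$, then (5) holds with $L-D/2+\delta/4$ in place of $L-D/2$. This covers small violations of competence, such as those reported in [1] for two GLUE tasks.

### 3.2 The exact region at each average error rate

Passing to ratios discards the value of $L$. To retain it, define four continuous nondecreasing functions of $r\in[0,1]$:
$$u_r=\min\{\max\{r,a\},\tfrac12\},\qquad w_r=\max\Big\{1-a,\ \frac{1+\sigma r}2,\ r\Big\},$$
$$v_r=\min\{r,\tfrac12\},\qquad z_r=\min\{r,\theta\}.$$
These will be the values of $W$ in an extremal ensemble. For $m\in[0,1/2]$, let
$$\begin{aligned}\ell(m,r)&=m(u_r+w_r)+(\tfrac12-m)(v_r+z_r),\\ \beta(m,r)&=m\big(\kappa u_r^2+F(w_r)\big)+(\tfrac12-m)\,\kappa\,(v_r^2+z_r^2).\end{aligned}$$
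As $r$ runs from $0$ to $1$, the value $\ell(m,r)$ runs from $m$ to $\frac34-\frac{1-2m}{2K}$. For $L$ in this range, define $\Phi(L,m)=\beta(m,r)$, where $r$ solves $\ell(m,r)=L$. The choice of solution does not matter, because every monotone term of positive weight is constant on the solution set.

**Theorem 2.** *For every $K\ge2$, the closure of the set of triples $(L,D,M)$ of competent $K$-class ensembles is given exactly by*
$$0\le M\le\frac12,\qquad M\le L\le\frac34-\frac{1-2M}{2K},\qquad L-M\le D\le 2L-\Phi(L,M).\tag{6}$$

The formula simplifies when $0<L\le1/3$. In that case $r=(L-M)/(1-2M)\le L<a$ is a solution, so
$$\Phi(L,M)=2aM+\frac{\kappa(L-M)^2}{1-2M}.$$
The region is then described by $0\le\mathrm{EIR}\le1$ and
$$\mathrm{EIR}\ \le\ \mathrm{DER}\ \le\ \tau_K+(2-\tau_K)\,\mathrm{EIR}-\frac{\kappa L\,\mathrm{EIR}^2}{1-2L+2L\,\mathrm{EIR}}.\tag{7}$$
Thus the linear bound of Theorem 1 is the limit of the exact bound as $L\to0$.

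### 3.3 Competence halves the C-tandem bound

Two classifiers can be both right, one right and one wrong, wrong with the same label, or wrong with different labels. Knowing the probabilities of these four events is equivalent to knowing $(L,D,T)$. We now find the best upper bound on $M$ that this information allows.

Fix $L<1/2$. For $m\in[0,L]$ and $w\in[1/2,1]$, put
$$u=\max\Big\{1-w,\ \frac{L-mw}{1-m}\Big\},\qquad v=\frac{L-m(w+u)}{1-2m},\qquad \Psi(m,w)=m(w^2+u^2)+(1-2m)v^2.\tag{8}$$
Let $M^*$ be the largest $m\in[0,L]$ for which some $w\in[1/2,1]$ satisfies
$$\Psi(m,w)\le T\qquad\text{and}\qquad m\,g(w)\le 2L-D-\kappa T.\tag{9}$$

**Theorem 3.** *Let $(L,D,T)$ come from a competent $K$-class ensemble with $L<1/2$. The supremum of $M$ over all competent $K$-class ensembles with these values of $(L,D,T)$ equals $M^*$. Moreover,*
$$M^*\le\min\Big\{L,\ \frac12\cdot\frac{T-L^2}{T-L+1/4}\Big\},\tag{10}$$
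*with equality when $K=2$.*

The same estimates give the optimal form of (2) for competent ensembles.

**Proposition 1.** *Let $\eta\in[1,2]$, and set*
$$x_\eta=\tfrac12\big(1+\sqrt{2/\eta-1}\big),\qquad \omega=\max\{x_\eta,1-a\}.$$
*Every competent $K$-class ensemble with $\eta_\rho\le\eta$ satisfies*
$$M\le\frac2{G(\omega)}\Big(L-\frac D2\Big),$$
*and this constant is optimal. It is strictly smaller than $2\eta(K-1)/K$ if $\eta>K^2/(K^2-2K+2)$, and equal to it otherwise.*

Kim et al. [2] conjecture that interpolating neural networks have polarization below $4/3$. At $\eta=4/3$, the improvement is strict for all $K\ge7$.

### 3.4 Small ensembles need less disagreement

For a vector $n$ of $K-1$ nonnegative integers with sum $|n|$, let
$$f(n)=|n|(|n|-1)+\sum_j n_j(n_j-1).$$
For $N\ge3$, define the positive integer
$$c_{K,N}=\min\Big\{f(n)+f(n'):\ |n|+|n'|=N,\ \ |n|<N/2,\ \ \max_jn'_j\ge|n|\Big\}.$$

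**Theorem 4.** *Every competent ensemble of $N\ge3$ equally weighted $K$-class classifiers with $L>0$ satisfies*
$$\mathrm{EIR}\ \ge\ 1-\frac{2N(N-1)-N^2\,\mathrm{DER}}{c_{K,N}}.\tag{11}$$
*For every $K$ and $N$, equality is attained at each value of the EIR in $[0,1]$. We have $c_{K,N}\ge\lceil2N(N-2)/3\rceil$, with equality if $K\ge N$, and $c_{2,N}=(N-1)^2$ for odd $N$.*

## 4 Evaluating the bounds

The table lists the EIR guaranteed under competence, rounded down. The entries are evaluations of the formulas above; we report no experiments.

| $K$ | DER | Theisen et al. [1] | Theorem 1 | Theorem 2, $L=0.2$ | Theorem 4, $N=5$ |
|---|---|---|---|---|---|
| 2 | 1.2 | 0.200 | 0.200 | 0.230 | 0.375 |
| 2 | 1.4 | 0.400 | 0.400 | 0.545 | 0.687 |
| 10 | 1.4 | 0 | 0.133 | 0.143 | 0.500 |
| 10 | 1.5 | 0.100 | 0.277 | 0.323 | 0.750 |

The ResNet18/CIFAR-10 ensembles of [1] have $K=10$ and $N=5$. For these parameters, (1) gives $\mathrm{EIR}\ge1.8\,\mathrm{DER}-2.6$. The finite-ensemble bound of [2], with $\eta_\rho\le2$, gives $\mathrm{EIR}\ge\frac53\mathrm{DER}-\frac73$. By Theorem 4, the optimal bound is $\mathrm{EIR}\ge2.5\,\mathrm{DER}-3$.

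## 5 Discussion and conclusion

Theorems 1 and 2 settle what competence, average error and disagreement imply about the majority vote. Any further gain must use more information, and Theorems 3 and 4 and Proposition 1 quantify three sources of it.

Two questions remain. First, Theorem 3 gives the largest majority vote error compatible with $(L,D,T)$, and we have not determined the smallest. Second, our statements concern population quantities, and it would be useful to have sharp finite-sample versions that include the cost of checking competence.

## References

[1] R. Theisen, H. Kim, Y. Yang, L. Hodgkinson and M. W. Mahoney. When are ensembles really effective? NeurIPS 2023. arXiv:2305.12313.

[2] H. Kim, L. Hodgkinson, R. Theisen and M. W. Mahoney. How many classifiers do we need? NeurIPS 2024. arXiv:2411.00328.

[3] A. R. Masegosa, S. S. Lorenzen, C. Igel and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. NeurIPS 2020. arXiv:2007.13532.

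[4] A. Lacasse, F. Laviolette, M. Marchand, P. Germain and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. NIPS 19, 2007.

[5] F. Laviolette, E. Morvant, L. Ralaivola and J.-F. Roy. Risk upper bounds for general ensemble methods with an application to multiclass classification. Neurocomputing 219, 2017.

[6] A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. NIPS 7, 1995.

[7] Y. Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592, 2026.

## A Proofs of the main results

Let $Z=(p(X),Y)$. Besides $W$ and the error indicator $e$, we use two functions of $Z$:
$$d=1-\sum_jp_j^2,\qquad V=\sum_{j\ne Y}\Big(p_j-\frac W{K-1}\Big)^2.$$
Then $L=\mathbb EW$, $D=\mathbb Ed$, $T=\mathbb EW^2$ and $M=\mathbb Ee$.

### A.1 Four lemmas

The first lemma describes a single data point. Part (a) and the inequality $d\ge W$ in (b) restate computations from [1]. The bound on $V$ in (c) is the additional constraint.

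**Lemma 1.**

(a) *$2W-d=\kappa W^2+V$ and $0\le V\le\sigma W^2$.*

(b) *If $e=0$, then $W\le\theta$ and $d\ge W$.*

(c) *If $e=1$, then $W\ge1/2$ and $V\ge g(W)$. Hence $2W-d\ge F(W)$.*

*Proof.* (a) We have $2W-d=W^2+\sum_{j\ne Y}p_j^2$, and $\sum_{j\ne Y}p_j^2=W^2/(K-1)+V\le W^2$.

(b) The largest share is $1-W$. Therefore $1-W\ge1/K$ and $\sum_jp_j^2\le1-W$.

(c) Some $k\ne Y$ has $p_k\ge1-W$. Since $p_k\le W$, we get $W\ge1/2$, which completes the case $K=2$. For $K\ge3$, put $x_j=p_j-W/(K-1)$ for $j\ne Y$. These numbers sum to zero, and $x_k\ge1-\kappa W$. Applying Cauchy–Schwarz to the other $K-2$ of them gives
$$V\ge x_k^2+\frac{x_k^2}{K-2}=\frac{x_k^2}\sigma\ge g(W).\qquad\square$$

The second lemma expresses competence as a pairing of data points.

**Lemma 2.** *An ensemble is competent if and only if there is a random pair $(Z_-,Z_+)$ such that the law of $Z$ is the average of the laws of $Z_-$ and $Z_+$ and, almost surely,*
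$$W_-<\tfrac12,\qquad\text{and}\qquad W_+\ge\tfrac12\ \Longrightarrow\ W_-+W_+\ge1.\tag{12}$$

*Proof.* Given such a pair, $W_+\in[1/2,1-t]$ implies $W_-\in[t,1/2)$, while $W_-$ never lies in $[1/2,1-t]$. This proves competence.

Conversely, assume competence and let $\pi=\mathbb P(W\ge1/2)$. Taking $t=0$ gives $\pi\le1/2$. After enlarging the probability space, write $W=Q(U)$, where $U$ is uniform on $(0,1)$ and $Q$ is the nondecreasing quantile function of $W$. Then $Q<1/2$ on $(0,1-\pi)$ and $Q\ge1/2$ on $(1-\pi,1)$.

With probability $2\pi$, let $U_\pm=1-\pi\pm S$ with $S$ uniform on $(0,\pi)$. Otherwise let $U_-=U_+$ be uniform on $(0,1-2\pi)$. Draw $Z_\pm$ from the conditional law of $Z$ given $U=U_\pm$. The laws of $U_-$ and $U_+$ average to the uniform law, so those of $Z_-$ and $Z_+$ average to the law of $Z$. Also, $W_-<1/2$ almost surely.

Fix $s\in(0,\pi)$ and put $t=1-Q(1-\pi+s)\in[0,1/2]$. Then $\mathbb P(W\in[1/2,1-t])\ge s$. Competence gives $\mathbb P(W\in[t,1/2))\ge s$, and so $\mathbb P(W<t)\le1-\pi-s$. It follows that $Q(x)\ge t$ for all $x>1-\pi-s$. Hence $Q(1-\pi-s)\ge t$ whenever $Q$ is continuous at $1-\pi-s$. This excludes only countably many $s$, which proves (12). $\square$

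Combining Lemmas 1(c) and 2, a competent ensemble has $\mathbb P(W=1/2)=0$, and
$$e_-=0,\qquad \mathbb P(e_+=1)=2M,\qquad e_+=1\ \Longrightarrow\ W_-+W_+\ge1.\tag{13}$$

The third lemma supplies the examples. Call a triple $(W,V,e)$ a *profile* if one of the following holds:

- $e=0$, $0\le W\le1/2$ and $0\le V\le\sigma W^2$;
- $e=0$, $0\le W\le\theta$ and $V=0$;
- $e=1$, $1/2\le W\le1$ and $g(W)\le V\le\sigma W^2$.

A pair of profiles is *admissible* if $e_-=0$, $W_-\le1/2$, and either $W_+<1/2$ or $W_-+W_+\ge1$. A *scheme* is a finitely supported probability distribution on admissible pairs. It defines a law of $(W,V,e)$ by giving each member of a pair half of that pair's weight. It therefore defines values of $(L,D,T,M)$, with $d$ given by Lemma 1(a).

**Lemma 3.** *The values $(L,D,T,M)$ of any scheme are a limit of those of competent $K$-class ensembles. They are attained exactly if no profile has $W=1/2$. Furthermore, the set of values attained by competent $K$-class ensembles is convex.*

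*Proof.* We first realize a single profile. For $K=2$, use the vote vector $(1-W,W)$. For $K\ge3$, use
$$\Big(1-W,\ c,\ \frac{W-c}{K-2},\dots,\frac{W-c}{K-2}\Big),\qquad c=\frac W{K-1}+\sqrt{\sigma V}\le W.$$
With the first label as the true one, this vector has the prescribed $W$ and $V$.

If $e=0$, the first entry is maximal. If $e=1$, the second entry is at least $1-W$, because $W\ge1/2$ and $V\ge g(W)$. So the outcome of the vote is as prescribed unless the first entry ties for the maximum. In that case, declare the true label to be the winner of the tie if $e=0$, and a loser of the tie if $e=1$. This leaves $W$ and $V$ unchanged.

Now take one input for each profile in the scheme, with its prescribed mass. Let $h\sim\rho$ draw its predictions independently across inputs from the corresponding vote vectors. If no profile has $W=1/2$, then (12) holds, and the ensemble is competent.

Otherwise, replace each value $W=1/2$ by $1/2-\varepsilon$ if $e=0$, and by $1/2+\varepsilon$ if $e=1$. Move $V$ to the nearest permitted value. For small $\varepsilon$, every pair remains admissible:

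- a pair with $W_-=1/2<W_+$ had sum strictly greater than $1$;
- a pair with $W_-=W_+=1/2$ now has either $W_+<1/2$ or sum exactly $1$;
- a pair with $W_+<1/2$ keeps that property.

Letting $\varepsilon\to0$ proves the first assertion.

For convexity, place two competent ensembles on disjoint input spaces, mix their data distributions, and take the product of their classifier distributions. Both sides of Assumption 1 and all four statistics are linear in the mixing weight. $\square$

The last lemma collects the calculus.

**Lemma 4.** *The functions $F$ and $G$ are convex and continuously differentiable on $[1/2,1]$. For $r\in[0,1]$ we have $F'(w_r)=2\kappa\max\{r,a\}$. The minimum of $G$ is $G(1-a)=2a$.*

*Proof.* Convexity and differentiability are clear. For $K=2$ we have $F(w)=2w^2$, $a=1/2$ and $w_r=\max\{r,1/2\}$, and the claims follow.

For $K\ge3$,
$$\frac{F'(w)}{2\kappa}=\begin{cases}(2w-1)/\sigma,& w\le\theta,\\ w,& w\ge\theta.\end{cases}$$
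Note that $1-a=(1+\sigma a)/2$ and $\theta=(1+\sigma\theta)/2$. Hence $w_r=(1+\sigma\max\{r,a\})/2\le\theta$ for $r\le\theta$, and $w_r=r$ for $r\ge\theta$. This gives the formula for $F'(w_r)$.

Taking $r=0$ yields $G'(1-a)=2\kappa a-2\kappa a=0$. Finally, $1-a=(1+\sigma)a$ and $1-\kappa(1-a)=\sigma^2a$, so
$$G(1-a)=a^2\big[(2-\sigma)(2+2\sigma+\sigma^2)+\sigma^3\big]=a^2(4+2\sigma)=2a.\qquad\square$$

### A.2 Proof of Theorem 1 and Remark 1

**Lower bound on the EIR.** For an arbitrary ensemble, put
$$\Gamma=\mathbb E[(1-W)^2e]-\mathbb E[W^2(1-e)].$$
By Lemmas 1 and 4,
$$2L-D\ \ge\ \mathbb E[F(W)e]+\kappa\,\mathbb E[W^2(1-e)]\ =\ \mathbb E[G(W)e]-\kappa\Gamma\ \ge\ 2aM-\kappa\Gamma.\tag{14}$$
Under competence, (13) gives
$$\mathbb E[(1-W)^2e]=\tfrac12\mathbb E[(1-W_+)^2e_+]\le\tfrac12\mathbb E[W_-^2]\le\mathbb E[W^2(1-e)].$$
Thus $\Gamma\le0$, and (5) follows. Dividing by $L$ gives the sloped bound in (4). Also, (13) gives $L=\frac12\mathbb E[W_-+W_+]\ge M$, so $\mathrm{EIR}\ge0$.

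If Assumption 1 fails by at most $\delta$, then, since $e=1$ implies $W\ge1/2$,
$$\begin{aligned}\Gamma&\le\mathbb E[(1-W)^2\mathbb 1_{W\ge1/2}]-\mathbb E[W^2\mathbb 1_{W<1/2}]\\&=\int_0^{1/2}2t\,\Big(\mathbb P\big(W\in[\tfrac12,1-t]\big)-\mathbb P\big(W\in[t,\tfrac12)\big)\Big)\,dt\ \le\ \frac\delta4.\end{aligned}$$
Substituting this into (14) and using $\kappa\le2$ proves Remark 1.

**Upper bound on the EIR.** We have $d\ge W-e$ pointwise: this is Lemma 1(b) when $e=0$, and it is trivial when $e=1$. Hence $D\ge L-M$. The bound $\mathrm{EIR}\le1$ is just $M\ge0$.

**Sharpness.** Each row below is a scheme consisting of one admissible pair. The second row uses $G(1-a)=2a$, and in the last row $0<\varepsilon<1/2$.

| $(W_-,V_-,e_-)$ | $(W_+,V_+,e_+)$ | $(\mathrm{DER},\mathrm{EIR})$ |
|---|---|---|
| $(0,0,0)$ | $(1,\sigma,1)$ | $(0,0)$ |
| $(a,0,0)$ | $(1-a,\ g(1-a),\ 1)$ | $(\tau_K,0)$ |
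| $(\frac12,\frac\sigma4,0)$ | $(\frac12,\frac\sigma4,0)$ | $(1,1)$ |
| $(\varepsilon,0,0)$ | $(\varepsilon,0,0)$ | $(2-\kappa\varepsilon,\ 1)$ |

By Lemma 3, all four vertices lie in the closure of the attainable set. Mixing two ensembles with weights $\lambda_1,\lambda_2$ averages their pairs $(\mathrm{DER},\mathrm{EIR})$ with weights proportional to $\lambda_1L_1,\lambda_2L_2$. The attainable set is therefore convex, and its closure contains the quadrilateral. $\square$

### A.3 Proof of Theorem 2

**Necessity.** Section A.2 gives $M\le L$ and $D\ge L-M$, and (13) gives $M\le1/2$.

On the event $e_+=1$, which has probability $2M$, the pair $(W_-,W_+)$ lies in the triangle
$$\Delta=\{(u,w):\ u\le\tfrac12,\ w\le1,\ u+w\ge1\}.$$
On the complement, it lies in $R=[0,\frac12]\times[0,\theta]$, by Lemma 1(b). Consequently,
$$L\le\tfrac32M+(\tfrac12-M)(\tfrac12+\theta)=\tfrac34-\tfrac{1-2M}{2K}.$$

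Fix $r\in[0,1]$. We claim that $(u_r,w_r)$ minimizes the convex function
$$A_r(u,w)=\kappa u^2+F(w)-2\kappa r(u+w)$$
over $\Delta$. This point belongs to $\Delta$ because $a\le u_r\le1/2$ and $1-a\le w_r\le1$. By Lemma 4, the gradient there is $2\kappa\,(u_r-r,\ \max\{r,a\}-r)$. There are three cases.

- If $r\le a$, the gradient is a nonnegative multiple of $(1,1)$, and $u_r+w_r=1$.
- If $a\le r\le1/2$, the gradient vanishes.
- If $r\ge1/2$, the gradient is a nonpositive multiple of $(1,0)$, and $u_r=1/2$.

In each case the gradient has nonnegative inner product with $(u-u_r,\ w-w_r)$ for all $(u,w)\in\Delta$. This proves the claim.

Likewise, minimizing in each coordinate shows that $(v_r,z_r)$ minimizes
$$B_r(v,z)=\kappa(v^2+z^2)-2\kappa r(v+z)$$
over $R$. Lemma 1 now gives
$$\begin{aligned}2L-D-2\kappa rL&\ge\tfrac12\,\mathbb E\big[A_r(W_-,W_+);\ e_+=1\big]+\tfrac12\,\mathbb E\big[B_r(W_-,W_+);\ e_+=0\big]\\&\ge M\,A_r(u_r,w_r)+(\tfrac12-M)\,B_r(v_r,z_r)\\&=\beta(M,r)-2\kappa r\,\ell(M,r).\end{aligned}$$
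Choosing $r$ with $\ell(M,r)=L$ yields $2L-D\ge\Phi(L,M)$.

The set (6) is closed, since $\ell$ and $\beta$ are continuous and $r$ ranges over a compact interval. It therefore contains the closure of the attainable set.

**Sufficiency.** Fix $(L,M)$ satisfying the first two conditions in (6). The closure of the attainable set is convex by Lemma 3, so it suffices to reach the two endpoints of the interval for $D$.

For the upper endpoint, choose $r$ with $\ell(M,r)=L$. Give weights $2M$ and $1-2M$, respectively, to the pairs
$$\big((u_r,0,0),\ (w_r,g(w_r),1)\big)\qquad\text{and}\qquad\big((v_r,0,0),\ (z_r,0,0)\big).$$
The first is admissible because $(u_r,w_r)\in\Delta$. The second is admissible because $z_r\ge1/2$ forces $v_r=1/2$. This scheme has the required $L$ and $M$, and it has $2L-D=\beta(M,r)$.

For the lower endpoint, consider the profiles
$$P_0=(0,0,0),\qquad P_1=(\tfrac12,\tfrac\sigma4,0),\qquad P_2=(\theta,0,0),\qquad P_3=(1,\sigma,1).$$
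Each satisfies $d=W-e$. Weights $2M$ and $1-2M$ on $(P_0,P_3)$ and $(P_0,P_0)$ give average error $M$. The same weights on $(P_1,P_3)$ and $(P_1,P_2)$ give average error $\frac34-\frac{1-2M}{2K}$. Both schemes have majority vote error $M$. A suitable mixture of them has the required $L$, and it has $D=L-M$. Lemma 3 completes the proof. $\square$

### A.4 Proof of Theorem 3

By Lemma 1(a),
$$\bar V:=2L-D-\kappa T=\mathbb EV\in[0,\sigma T].$$
Since $\Psi(0,w)=L^2\le T$, the value $m=0$ satisfies (9). Hence $M^*$ exists by compactness.

**Upper bound.** Suppose $M>0$. Let $\bar u$ and $w$ be the conditional means of $W_-$ and $W_+$ given $e_+=1$. Let $\bar v$ be the conditional mean of $(W_-+W_+)/2$ given $e_+=0$, or $0$ if that event is null. Then $w\in[1/2,1]$, and (13), Lemma 1(c) and Jensen's inequality give
$$\begin{gathered}\bar u\ge1-w,\qquad L=M(w+\bar u)+(1-2M)\bar v,\\ T\ge M(w^2+\bar u^2)+(1-2M)\bar v^2,\qquad \bar V\ge M\,g(w).\end{gathered}\tag{15}$$
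These relations hold for every competent ensemble with $M>0$.

Now use $M\le L<1/2$ to eliminate $\bar v$. The lower bound on $T$ becomes a convex quadratic in $\bar u$, with unconstrained minimizer $(L-Mw)/(1-M)$. Its minimum over $\bar u\ge1-w$ is therefore $\Psi(M,w)$. Thus $(M,w)$ satisfies (9), and $M\le M^*$.

**Sharpness.** We may assume $M^*>0$. First we show that $m\in[0,L]$ is attained, with the given $(L,D,T)$, whenever some $w>1/2$ satisfies
$$\Psi(m,w)=T\qquad\text{and}\qquad m\,g(w)\le\bar V.\tag{16}$$

Take $u$ and $v$ from (8). Either $u=1-w$ and $v=(L-m)/(1-2m)$, or $u=v=(L-mw)/(1-m)$. Both fractions lie in $[0,L]$, so $u,v\in[0,1/2)$.

Give weight $2m$ to a pair with $(W_-,W_+)=(u,w)$ and $e_+=1$. Give weight $1-2m$ to a pair of correctly classified profiles with $W=v$. This scheme has the required $L$ and $T$, and majority vote error $m$. As the $V$-coordinates vary over their permitted intervals, their mean takes every value in $[m\,g(w),\sigma T]$. This interval contains $\bar V$, so $D$ can be matched as well. Lemma 3 realizes the scheme exactly.

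Next we claim that $\Psi(M^*,1)\ge T$. If $M^*=L$, this holds because $\Psi(L,1)=L\ge T$. If $M^*<L$ and $\Psi(M^*,1)<T$, then a slightly larger $m$ would satisfy (9) with $w=1$, because $g(1)=0$. This contradicts maximality.

Start from a value of $w$ that satisfies (9) at $m=M^*$. By the intermediate value theorem, the equation $\Psi(M^*,\cdot)=T$ has a solution in $[w,1]$. Let $w^*$ be the largest solution. Since $g$ is nonincreasing, $M^*g(w^*)\le\bar V$. If $w^*>1/2$, then (16) holds and $M^*$ is attained.

If $w^*=1/2$, then $\Psi(M^*,1)>T$. Moreover,
$$\Psi(m,\tfrac12)=L^2+\frac{2m}{1-2m}\big(\tfrac12-L\big)^2\tag{17}$$
is strictly increasing in $m$. So every $m$ slightly below $M^*$ satisfies $\Psi(m,1/2)<T<\Psi(m,1)$, and some $w>1/2$ solves $\Psi(m,w)=T$. Also $m\,g(w)\le M^*g(1/2)\le\bar V$. Every such $m$ is therefore attained, and the supremum is $M^*$.

**Comparison with the C-tandem bound.** We use Cantelli's inequality as in [4], but apply it to the pair average $A=(W_-+W_+)/2$. This variable has mean $L$, and $\mathbb EA^2\le T$ by convexity. By (13),
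$$2M\le\mathbb P(A\ge\tfrac12)\le\frac{\operatorname{Var}A}{\operatorname{Var}A+(\frac12-L)^2}\le\frac{T-L^2}{T-L^2+(\frac12-L)^2}=\mathcal C.$$
Taking the supremum over ensembles gives (10).

For $K=2$, the second condition in (9) is automatic. By (17), the first holds at $w=1/2$ exactly when $m\le\mathcal C/2$. Hence (10) is an equality. $\square$

### A.5 Proof of Proposition 1

Assume $M>0$, and let $q(w)=w^2+(1-w)^2$. This function increases on $[1/2,1]$, and $q(x_\eta)=1/\eta$. Note also that $G=\kappa q+g$.

Since $\mathbb P(W=1/2)=0$, we have $M\le\mathbb P(W>1/2)\le\eta T$. Together with (15), this gives
$$\frac{2L-D}M=\frac{\kappa T+\bar V}M\ \ge\ \kappa\max\{q(w),q(x_\eta)\}+g(w).$$
The right side equals $G(w)$ if $w\ge x_\eta$, and it is at least $G(x_\eta)$ otherwise. By Lemma 4, it is therefore at least $\min_{[x_\eta,1]}G=G(\omega)$.

The pair $\big((1-\omega,0,0),(\omega,g(\omega),1)\big)$ gives equality and has polarization $1/q(\omega)\le\eta$. If $\omega=1/2$, use $\omega+\varepsilon$ instead and let $\varepsilon\to0$.

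It remains to compare $G(\omega)$ with $\kappa/\eta=\kappa q(x_\eta)$. If $x_\eta\ge\theta$, then $\omega=x_\eta$ and $g(\omega)=0$, so the two agree. If $x_\eta<\theta$, then $K\ge3$ and $\omega<\theta$, so $g(\omega)>0$ and $G(\omega)>\kappa/\eta$. Finally, $x_\eta<\theta$ is equivalent to $\eta>1/q(\theta)=K^2/(K^2-2K+2)$. $\square$

### A.6 Proof of Theorem 4

**The bound.** Let $n$ list the vote counts of the wrong labels at a data point. Then $|n|=NW$ and $N^2(2W-d)=|n|^2+\sum_jn_j^2$. Hence
$$\mathbb Ef(n)=N^2(2L-D)-2NL=2N(N-1)L-N^2D.$$

Let $n$ and $n'$ now denote the count vectors at $Z_-$ and $Z_+$. On the event $e_+=1$,
$$N-|n'|\le|n|<N/2\qquad\text{and}\qquad\max_jn'_j\ge N-|n'|.$$
Delete votes from $n$ until $|n|=N-|n'|$. This does not increase $f(n)$, and it produces a pair that is feasible in the definition of $c_{K,N}$. So $f(n)+f(n')\ge c_{K,N}$ on an event of probability $2M$. Since $f\ge0$, it follows that
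$$2N(N-1)L-N^2D\ge c_{K,N}\,M,\tag{18}$$
which is (11).

**Sharpness.** Realize a minimizing pair $(n,n')$ on two equally likely inputs. If the true label ties for the maximum at the second input, choose it to be a loser of the tie. This ensemble is competent by Lemma 2. It has $L=M=1/2$ and gives equality in (18).

An input at which exactly one classifier errs is also competent and gives equality, with $M=0$. Mixing the two data distributions, with the same $N$ classifiers defined on all three inputs, gives equality at every EIR in $[0,1]$.

**The constants.** For a feasible pair with $|n|=i$,
$$f(n)+f(n')\ \ge\ 2i(i-1)+(N-i)(N-i-1)\ =\ \frac{2N(N-2)+(N-3i)(N-3i+1)}3.$$
A product of consecutive integers is nonnegative, so $c_{K,N}\ge\lceil2N(N-2)/3\rceil$.

If $K\ge N$, let $i$ be the integer nearest to $N/3$. Then $1\le i<N/2$, and the product is $0$ or $2$. Equality holds when the nonzero entries of $n$ are $i$ ones, and those of $n'$ are one entry $i$ and $N-2i$ ones.

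For $K=2$, the objective is $2i(i-1)+2(N-i)(N-i-1)$, which decreases on $i<N/2$. For odd $N$, its value at $i=(N-1)/2$ is $(N-1)^2$. $\square$

## B Competent ensembles with $\mathrm{DER}=\tau_K$ and no improvement

**Example 1 (The threshold is attained).** Let $K\ge3$. Take $3K-4$ equally weighted classifiers and two equally likely inputs.

- At the first input, the true label receives $2K-3$ votes, and every other label receives one.
- At the second input, the true label and one rival each receive $K-1$ votes, and every other label receives one. The rival wins the tie.

The two values of $W$ are $a$ and $1-a$, so the ensemble is competent and $L=M=1/2$. By Lemma 4, $2L-D=G(1-a)/2=a$. Hence $\mathrm{DER}=\tau_K$ and $\mathrm{EIR}=0$.

For $K=3$, the vote counts are $(3,1,1)$ and $(2,2,1)$, which give $D=3/5$ and $\mathrm{DER}=6/5$.

The tie is inessential. Moving an arbitrarily small vote share from a third label to the rival makes the error strict. This preserves competence and $\mathrm{EIR}=0$, and it changes the DER by an arbitrarily small amount.
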